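# HOW MANY FEATURES DOES FAIR SELECT?

Claude

*Autonomous unpublished manuscript*

The features annealed independence rule (FAIR) of Fan and Fan [*Ann. Statist.* **36** (2008) 2605–2637] chooses its number of features by a plug-in criterion built from ordered $t$-statistics and a largest sample eigenvalue. We study what this criterion selects, for two Gaussian classes with a common covariance matrix and $n/2$ observations each, when $n=o(p)$ and $\log p=o(n^{1/5})$. If the correlation matrix has bounded eigenvalues then, whatever the means, either FAIR keeps on the order of $n\log^2(p/n)$ features or its error is vanishingly small.

For independent features we find the limiting error for all mean vectors outside one critical case. FAIR is asymptotically no better than a coin toss if the squared Mahalanobis distance is below $(8-\varepsilon)\log(p/n)$, even when one feature carries all the signal, and the constant 8 is sharp. Yet it attains the optimal classification boundary in the very sparse part of the rare and weak model. It owes this to the inconsistency of the sample eigenvalue: with the true eigenvalue, it keeps at least 30% of the features and fails throughout that model. Still for independent features, a correction for selection bias attains the whole optimal boundary. Under pervasive correlation, with at least one nonvanishing signal, the original criterion works as designed.

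**1. Introduction.** When features far outnumber observations, a linear classifier pays for every coefficient that it estimates. Bickel and Levina (2004) showed the advantage of ignoring correlations, and Fan and Fan (2008) showed that errors in the estimated means can still ruin the resulting independence rule. Their remedy, FAIR, ranks the features by two-sample $t$-statistics and retains the first $m$. To choose $m$, they bound the error for a fixed set of features, substitute estimates into the bound, and optimize. The criterion, their (4.3), is roughly the sum of the $m$ largest squared $t$-statistics divided by the largest sample correlation eigenvalue of the same features; see also Fan and Lv (2010).

The theorems of Fan and Fan (2008) concern nonrandom values of $m$ or of the threshold, so they do not cover this criterion. Both of its ingredients can be badly biased. The largest $t$-statistics overstate their signals. The sample eigenvalue for $m$ independent features is near $(1+\sqrt{m/n})^2$, whereas the true value is 1 [Geman (1980) and Jiang (2004)]. What does the ratio of these two quantities select, and how well does FAIR then classify?

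Later research has mostly proposed other procedures. Donoho and Jin (2008, 2009) introduced higher criticism thresholding. The optimal boundary for rare and weak features is due to them, to Jin (2009) and to Ingster, Pouet and Tsybakov (2009). Fan, Jin and Yao (2013) proved that higher criticism attains it for known sparse precision matrices, and Moryoussef and Kipnis (2026) treat several classes. Efron (2009), Greenshtein and Park (2009) and Dicker and Zhao (2014) shrink the estimated means by empirical Bayes. We know of no analysis of the FAIR criterion itself.

We show that, when the correlation matrix has bounded eigenvalues, the two biases create a peak of height about $2\log(p/n)$ at a value of $m$ of order $n\log^2(p/n)$. The peak exists without any signal. The maximizer leaves it only when the signal is strong enough to make the error vanish.

For independent features this leads to a formula for the limiting error, with two contrasting consequences. First, FAIR is asymptotically useless whenever the Bayes error stays away from zero. Second, about $n$ features happens to be the right number for very sparse weak signals, and there FAIR attains the optimal boundary. Using the true eigenvalue destroys this property. Pervasive correlation, on the other hand, makes both biases negligible.

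Section 2 locates the maximizer of the criterion, and Section 3 computes the error. Section 4 examines the role of the eigenvalue. Section 5 gives a corrected criterion with a guarantee for every mean vector when features are independent. Section 6 concludes, and the Appendix contains the proofs.

**2. The number of selected features.** We observe independent samples of size $n/2$ from $N(\mu_1,\Sigma)$ and $N(\mu_2,\Sigma)$ in $\mathbb R^p$, with $\Sigma$ nonsingular. Let $D=\operatorname{diag}(\sigma_1^2,\dots,\sigma_p^2)$ be the diagonal of $\Sigma$, let $R$ be the correlation matrix, and put
$$\alpha=\mu_1-\mu_2,\qquad \theta_j=\frac{\sqrt n\,\alpha_j}{2\sigma_j},\qquad L=\log(p/n).$$
All parameters are unknown and may vary with $n$. The following condition is in force throughout.

CONDITION 1. As $n\to\infty$, we have $n=o(p)$ and $\log p=o(n^{1/5})$.

Let $\hat\alpha$ and $\hat\mu$ be the difference and the average of the two sample means. Let $\hat\sigma_j^2$ be the pooled variances and $T_j=\sqrt n\,\hat\alpha_j/(2\hat\sigma_j)$. If $A_m$ indexes the $m$ largest $|T_j|$, FAIR with $m$ features classifies $x$ by the sign of $w_m'(x-\hat\mu)$, where
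$$w_{mj}=\hat\alpha_j\hat\sigma_j^{-2}\,1\{j\in A_m\}.$$
Write $W_m$ for its error given the training data, averaged over the two classes. With $\bar\Phi=1-\Phi$, we have, uniformly in $m$,
$$W_m=\bar\Phi(\Psi_m)+o_P(1),\qquad \Psi_m=\frac{w_m'\alpha}{2(w_m'\Sigma w_m)^{1/2}}.\tag{2.1}$$

Let $\lambda_m$ be the largest eigenvalue of the submatrix $R_{A_m}$. Fan and Fan (2008) do not spell out its estimator. We take the natural one, the largest eigenvalue $\hat\lambda_m$ of the pooled within-class sample correlation matrix of the features in $A_m$. For equal sample sizes their rule (4.3) is then
$$\hat m_1=\arg\max_{1\le m\le p}Q_m,\qquad Q_m=\frac{U_m^2}{n\hat\lambda_m(m+U_m)},\qquad U_m=\sum_{j\in A_m}T_j^2.\tag{2.2}$$

A rough calculation indicates what to expect. For independent noise features, $U_m\approx2m\log(p/m)$ and $n\hat\lambda_m\approx(\sqrt m+\sqrt n)^2$. For $m$ moderately larger than $n$, this gives
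$$Q_m\approx2L-2\log(m/n)-4L\sqrt{n/m},$$
which peaks at $m=nL^2$. To state a result for arbitrary means, let $h(y)=\log y+2y^{-1/2}-2$. This function is positive except at $h(1)=0$, and it diverges at $0$ and $\infty$.

THEOREM 1. *Suppose that $\lambda_{\max}(R)\le b_0$ for a constant $b_0$, and fix $\varepsilon>0$.*

(i) *There is $c=c(\varepsilon,b_0)>0$ such that, for any sequence of means, with probability tending to one either*
$$h\{\hat m_1/(nL^2)\}\le\log b_0+\varepsilon\tag{2.3}$$
*or $W_{\hat m_1}\le(n/p)^c$.*

(ii) *If also $\lambda_{\min}(R)\ge1/b_0$ and $\alpha'\Sigma^{-1}\alpha=o(L)$, then (2.3) holds with probability tending to one and $W_{\hat m_1}\xrightarrow{P}1/2$.*

The bound on $\lambda_{\max}(R)$ is the one used in Theorem 1 of Fan and Fan (2008). No sparsity is assumed. Inequality (2.3) confines $\hat m_1/(nL^2)$ to a compact subset of $(0,\infty)$, and to an arbitrarily small neighborhood of 1 when $R=I$.

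**3. The classification error of FAIR.** For independent features the error is governed by two functionals. Let $\theta_{(1)}^2\ge\dots\ge\theta_{(p)}^2$ be the ordered values of $\theta_j^2$, let $Z_j\sim N(\theta_j,1)$, and define $t_*$ by $2p\bar\Phi(t_*)=nL^2$. Put
$$\Lambda=\max_{m\le p}\frac{\theta_{(1)}^2+\dots+\theta_{(m)}^2}{2L(\sqrt m+\sqrt n)^2},\qquad \Delta=\frac1{n\sqrt{2L^3}}\sum_{j=1}^p\theta_jE\big[Z_j1\{|Z_j|\ge t_*\}\big].$$
The first compares the signal with the height of the noise peak. The second measures the signal collected at that peak.

THEOREM 2. *Suppose that $\Sigma$ is diagonal.*

(i) *If $\liminf\Lambda>1$ or $\Delta\to\infty$, then $W_{\hat m_1}\xrightarrow{P}0$.*

(ii) *If $\limsup\Lambda<1$, then $W_{\hat m_1}=\bar\Phi(\Delta)+o_P(1)$. If in addition $\Delta$ is bounded, then $\hat m_1/(nL^2)\xrightarrow{P}1$.*

Up to passing to subsequences, the only case left out is $\Lambda\to1$ with $\Delta$ bounded.

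COROLLARY 1. *Suppose that $\Sigma$ is diagonal. If $\limsup\alpha'D^{-1}\alpha/L<8$, then $W_{\hat m_1}\xrightarrow{P}1/2$. If $\liminf\alpha'D^{-1}\alpha/L>8$ and $\alpha$ has $o(n)$ nonzero entries, then $W_{\hat m_1}\xrightarrow{P}0$.*

At this transition the Bayes error is already as small as $(n/p)^{1+o(1)}$. For example, suppose that only the first feature is informative, with $\alpha_1/\sigma_1$ fixed and arbitrarily large. It is ranked first with probability tending to one, and $m=1$ gives the Bayes error in the limit. FAIR adds about $nL^2$ noise features to it, and its error tends to $1/2$.

The picture is different when there are many weak signals.

CONDITION 2. The matrix $\Sigma$ is diagonal and $n=p^{\gamma+o(1)}$. There are $p^{1-\beta+o(1)}$ indices with $|\theta_j|=\sqrt{2r\log p}$, and the other $\theta_j$ are zero. Here $0<\gamma<1$, $(1-\gamma)/2<\beta<1-\gamma$ and $r>0$ are fixed.

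Define
$$\rho_F=\big(\sqrt{1-\gamma}-\sqrt{1-\gamma-\beta}\big)^2,\qquad \rho^*=\begin{cases}\beta-(1-\gamma)/2,&\beta<\tfrac34(1-\gamma),\\ \rho_F,&\beta\ge\tfrac34(1-\gamma).\end{cases}$$
Suppose that $n=p^\gamma$, $\Sigma=I$, and each $\theta_j$ independently equals $\sqrt{2r\log p}$ with probability $p^{-\beta}$ and zero otherwise. If $r<\rho^*$, every classifier then has error at least $1/2-o(1)$ [Fan, Jin and Yao (2013), Theorem 1.1]. In this sense no procedure can improve on the boundary $\rho^*$.

COROLLARY 2. *Under Condition 2, $W_{\hat m_1}\xrightarrow{P}0$ if $r>\rho_F$, and $W_{\hat m_1}\xrightarrow{P}1/2$ if $r<\rho_F$.*

Since $\rho_F>\rho^*$ for $\beta<\frac34(1-\gamma)$, FAIR attains the optimal boundary exactly when $\beta\ge\frac34(1-\gamma)$. It does so without using the null distribution of the $t$-statistics.

**4. The role of the largest eigenvalue.** In discussing their lung cancer example, Fan and Fan (2008) name the inaccuracy of $\hat\lambda_m$ as a possible handicap. For independent rare and weak features, FAIR depends on this inaccuracy. Let $\tilde m$ maximize (2.2) with the true $\lambda_m$ in place of $\hat\lambda_m$. For diagonal $\Sigma$ this is the studentized form of their rule $\hat m_0$.

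THEOREM 3. *Suppose that $\Sigma$ is diagonal. For any sequence of means, $P(\tilde m\ge0.3p)\to1$. If $\sqrt{n/p}\,\alpha'D^{-1}\alpha\to0$, then $W_{\tilde m}\xrightarrow{P}1/2$. In particular, this happens under Condition 2 for every $r$.*

Thus the exact eigenvalue brings back the signal requirement $\sqrt{p/n}$ that feature selection was meant to remove.

The criterion does serve its intended purpose when the true eigenvalue grows linearly in $m$.

THEOREM 4. *Suppose that $\lambda_{\max}(R_A)\ge\kappa|A|$ for every set $A$ of features, where $n\kappa/\log p\to\infty$. Suppose also that $\max_j|\alpha_j|/\sigma_j$ is bounded away from zero. Then $\max_m|\hat\lambda_m/\lambda_m-1|\xrightarrow{P}0$ and*
$$W_{\hat m_1}\le\min_{m\le p}\bar\Phi\bigg(\frac12\Big\{\frac1{\lambda_m}\sum_{j\in A_m}\frac{\alpha_j^2}{\sigma_j^2}\Big\}^{1/2}\bigg)+o_P(1).$$

The condition on $R$ holds if all correlations are at least $\kappa$. In the one-feature example, a common correlation much larger than $(\log p)/n$ therefore lowers the limiting error from $1/2$ to at most $\bar\Phi\{|\alpha_1|/(2\sigma_1)\}$.

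**5. Correcting the selection bias.** For independent features, the selection bias can be subtracted. Let $u_m$ be the expected value of $\sqrt{U_m}$ when the $T_j$ are independent Student variables with $n-2$ degrees of freedom. It depends only on $m$, $n$ and $p$. Define
$$\hat m_2=\arg\max_{1\le m\le p}\big(\sqrt{U_m}-u_m\big).$$
The idea of comparing ordered statistics with their null profile is borrowed from higher criticism [Donoho and Jin (2008)].

THEOREM 5. *Suppose that $\Sigma$ is diagonal.*

(i) *There is an absolute constant $c>0$ such that, for any sequence of means,*
$$\Psi_{\hat m_2}\ge\frac c{\log p}\max_{m\le p}\Psi_m-o_P(1).$$

(ii) *If $\alpha$ has $o(n/\log p)$ nonzero entries, then $W_{\hat m_2}$ exceeds the Bayes error by $o_P(1)$.*

(iii) *Under Condition 2, $W_{\hat m_2}\xrightarrow{P}0$ whenever $r>\rho^*$.*

Part (iii) matches the known boundary of higher criticism. Part (i) needs no model for the signals.

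**6. Conclusion.** Under weak correlation, FAIR keeps on the order of $n\log^2(p/n)$ features unless its error is vanishingly small. For independent features, that number is too large for a few strong signals and too small for moderately sparse weak ones. It is right, to polynomial order, for very sparse weak signals.

The values of $\hat m_1$ reported by Fan and Fan (2008) are far smaller. Theorems 2 and 4 suggest strong signals and common factors as explanations, but we have made no numerical study. Approximations that require $\log(p/n)\to\infty$ may be rough at practical sizes. We have not treated unequal class sizes, non-Gaussian noise, the critical case of Theorem 2, or correlations between the regimes of Theorems 1 and 4.

## APPENDIX

By scale invariance, take $\Sigma=R$. Put $\nu=n-2$, $\ell=\log p$ and $\eta=\sqrt{\ell/n}$, so that $L\le\ell$ and $\eta\ell^2\to0$. We abbreviate "with probability tending to one" to whp. Positive constants $c,C$ may depend on $b_0$ and on a fixed $\varepsilon$. Except in the proof of Theorem 4, we assume $\lambda_{\max}(R)\le b_0$, with $b_0=1$ when $R=I$.

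Let $\|v\|_{(m)}$ be the Euclidean norm of the $m$ entries of $v$ that are largest in modulus. For $t\ge0$,
$$\|v\|_{(m)}^2\le mt^2+\sum_j(v_j^2-t^2)_+,\tag{A.1}$$
with equality if exactly $m$ entries satisfy $|v_j|\ge t$.

Write $Z=\sqrt n\,\hat\alpha/2=\theta+\xi$, where $\xi\sim N(0,R)$. The pooled covariance matrix is $X'X/\nu$, where $X$ has $\nu$ independent $N(0,R)$ rows, and $\xi$, $X$, $\hat\mu$ are independent. Put $\tau_j=\xi_j/\hat\sigma_j$. For any $R$, whp
$$\max_j|\hat\sigma_j-1|\le2\eta,\qquad\max_j(\xi_j^2\vee\tau_j^2)\le3\ell,$$
and we work on this event.

The two classwise errors are $\bar\Phi(\Psi_m\pm\zeta_m)$, where $\zeta_m\sim N(0,1/n)$ given $(Z,X)$. Hence $\max_m|\zeta_m|\le2\eta$ whp, which gives (2.1).

Rescale $w_m$ to have entries $Z_j/\hat\sigma_j^2$ on $A_m$. Then $\Psi_m=w_m'\theta/(nw_m'Rw_m)^{1/2}$ and $\|w_m\|^2=(1+O(\eta))U_m$. By Cauchy–Schwarz,
$$w_m'\theta=\sum_{j\in A_m}T_j(T_j-\tau_j)\ge\sqrt{U_m}\big(\sqrt{U_m}-\|\tau\|_{(m)}\big).\tag{A.2}$$
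The sample correlation matrix on $A_m$ has trace $m$ and rank at most $\min(m,n)$. Therefore
$$Q_m\ge\frac{U_m-m}{n\hat\lambda_m},\qquad U_m\ge n\hat\lambda_mQ_m\ge\max(m,n)\,Q_m.\tag{A.3}$$

For $0<q\le1$, define $t(q)$ by $2\bar\Phi(t(q))=q$, and let $a(q)=q^{-1}\int_0^qt(u)^2du$. The standard bounds on Mills' ratio give
$$t(q)^2\le2\log\frac1q,\qquad-\frac{d\,t(q)^2}{d\log q}\in[0,2],\qquad-\frac{d\,a(q)}{d\log q}=a(q)-t(q)^2\in[1,2],\tag{A.4}$$
and the last quantity tends to 2 as $q\to0$. Put $m_*=nL^2$, $a_m=a(m/p)$ and $a_*=a(m_*/p)$. Both $a_*$ and $t_*^2$ equal $2L-O(\log L)$.

Let $N(t)=\#\{j:|Z_j|\ge t\}$ and $N_T(t)=\#\{j:|T_j|\ge t\}$. For $t\ge0$, with $\phi$ the normal density, define
$$\bar N(t)=EN(t)=2\sum_j\int_t^\infty\cosh(\theta_jz)e^{-\theta_j^2/2}\phi(z)\,dz,$$
$$B(t)=\sum_jE[\theta_jZ_j1\{|Z_j|\ge t\}]=2\sum_j\int_t^\infty\theta_jz\sinh(\theta_jz)e^{-\theta_j^2/2}\phi(z)\,dz.$$
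Both functions are nonincreasing. The factors multiplying $\phi$ increase with $z$, and $\cosh u\le1+u\sinh u$. Hence
$$\bar N/\bar\Phi\text{ and }B/\bar\Phi\text{ are nondecreasing},\qquad2p\bar\Phi\le\bar N\le2p\bar\Phi+B.\tag{A.5}$$

Finally, take expectations in (A.1) at $t=t(m/p)$, using
$$(Z_j^2-t^2)_+\le(\xi_j^2-t^2)_++2\theta_jZ_j1\{|Z_j|\ge t\}.$$
Gaussian concentration and a union bound then show that whp, for all $m$,
$$\|\xi\|_{(m)}\le\sqrt{ma_m}+2\sqrt{b_0\ell},\qquad\|Z\|_{(m)}\le\{ma_m+2B(t(m/p))\}^{1/2}+2\sqrt{b_0\ell}.\tag{A.6}$$

Theorem 1 rests on four lemmas. Let $\bar t=3\sqrt\ell$, $\omega=2\eta\bar t$ and $M=N_T(\bar t)$. For $0\le t\le\bar t$,
$$\{j:|Z_j|\ge t+\omega\}\subset\{j:|T_j|\ge t\}\subset\{j:|Z_j|\ge t-\omega\}.\tag{A.7}$$

LEMMA A.1. *Whp, uniformly in $0\le t\le\bar t$, the square roots of $N(t-\omega)$, $N(t+\omega)$ and $N_T(t)$ all equal $(1+O(\eta\ell))\bar N(t)^{1/2}+O(n^{3/10})$.*

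PROOF. Expand each $1\{|\theta_j+\xi_j|\ge t\}$ in orthonormal Hermite polynomials of $\xi_j$, and let $v_k\in\mathbb R^p$ collect the coefficients of degree $k$. Then $\operatorname{var}N(t)=\sum_{k\ge1}v_k'R^{\circ k}v_k$, where $R^{\circ k}$ is the entrywise power. Schur's inequality gives $\lambda_{\max}(R^{\circ k})\le b_0$, so $\operatorname{var}N(t)\le b_0\bar N(t)$. By Chebyshev's inequality,
$$P\{|N(t)^{1/2}-\bar N(t)^{1/2}|>n^{3/10}\}\le b_0n^{-3/5}.$$
Apply this at the $O(\sqrt n)$ multiples of $\omega$ in $[0,\bar t+2\omega]$. By (A.5) and $\phi(t)/\bar\Phi(t)\le t+1$, the values of $\bar N$ at adjacent multiples differ by a factor $1+O(\eta\ell)$. Monotonicity and (A.7) finish the proof. □

LEMMA A.2. *Whp, uniformly in $m\ge\max(M,1)$,*
$$(1-o(1/L))\sqrt{m/n}+1-o(1)\le\hat\lambda_m^{1/2}\le(1+o(1/L))\sqrt{m/n}+\sqrt{b_0}+o(1).$$
*If $R=I$, this holds uniformly in all $m\ge1$.*

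PROOF. First fix a set $A$ of size $m$. Write the corresponding columns of $X$ as $X_A=GR_A^{1/2}$, with $G$ a standard Gaussian $\nu\times m$ matrix. The operator norm $\|X_A\|$ is a $\sqrt{b_0}$-Lipschitz function of $G$. The Chevet–Gordon inequality $E\|GS\|\le\|S\|_F+\sqrt\nu\|S\|$ [Gordon (1985)] gives $E\|X_A\|\le\sqrt m+\sqrt{b_0\nu}$.

For a lower bound, note that $E\|X_A\|^2=E\|\sum_il_ig_ig_i'\|$, where the $l_i$ are the eigenvalues of $R_A$ and the $g_i$ are the columns of $G$. This is a convex symmetric function of the $l_i$, whose average is 1, so it is at least $E\|G\|^2$. Since $\operatorname{var}\|X_A\|\le b_0$, we get $E\|X_A\|\ge E\|G\|-\sqrt{b_0}$.

Let $d_1=\max(m,\nu)$ and $d_2=\min(m,\nu)$. The singular values of $G$ are distributed as those of a bidiagonal matrix with independent diagonal entries $\chi_{d_1},\dots,\chi_{d_1-d_2+1}$ and subdiagonal entries $\chi_{d_2-1},\dots,\chi_1$ [Silverstein (1985)]. Evaluate its quadratic form at the unit vector spread equally over the first $k=\lceil\sqrt{d_2}\rceil$ coordinates. As $E\chi_d\ge\sqrt{d-1}$,
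$$E\|G\|\ge\sqrt{d_1-k}+(1-1/k)\sqrt{d_2-k}\ge\sqrt m+\sqrt\nu-Cn^{1/4}.$$
By concentration, with probability at least $1-2p^{-2}$,
$$\sqrt m+\sqrt\nu-Cn^{1/4}\le\|X_A\|\le\sqrt m+\sqrt{b_0\nu}+Cn^{1/4}.\tag{A.8}$$

Because $X$ is independent of $Z$, whp (A.8) holds for all nonempty sets $\{j:|Z_j|\ge t\}$. If $m\ge M$, then $A_m=\{j:|T_j|\ge t\}$ for some $t\le\bar t$. Moreover, $\hat\lambda_m^{1/2}=(1+O(\eta))\|X_{A_m}\|/\sqrt n$, and $\|X_A\|$ increases with $A$. The claim follows from (A.7), Lemma A.1 and $\eta\ell=o(1/L)$. If the smallest set in (A.7) is empty, then $m=o(n)$ and the bound $\hat\lambda_m\ge1$ suffices.

When $R=I$, the directions of the columns of $X$ are i.i.d. and independent of $T$. The sequence $(\hat\lambda_m)$ then has the same law as for the fixed sets $\{1,\dots,m\}$, to which (A.8) applies. □

The next two lemmas concern the inequality
$$U_m-ma_m\ge c_0\big(m+L\sqrt{mn}+Ln\big).\tag{A.9}$$
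For $m$ of order $m_*$, it says that $U_m/m-a_m$ is bounded below by a positive constant.

LEMMA A.3. *For each $c_0>0$ there is $c>0$ such that whp every $m$ satisfying (A.9) has $\Psi_m\ge c\sqrt L$.*

PROOF. Let $x=m/n$. By (A.6), $\|\tau\|_{(m)}\le\sqrt{ma}+O(\sqrt\ell)$, where $a=(1+O(\eta))a_m=a_m+o(1)$. Under (A.9), $U_m/m\ge a+d$ with $d=c_0(1+L/\sqrt x+L/x)/2$. Thus
$$\frac{\sqrt{U_m}-\|\tau\|_{(m)}}{\sqrt n}\ge\sqrt x\big(\sqrt{a+d}-\sqrt a\big)-o(1)\ge\tfrac13\min\big(\sqrt{xd},\,d\sqrt{x/a}\big)-o(1).$$
By (A.4), $a\le3L\max(1,1/x)$, so both terms in the minimum are at least $c\sqrt L$. Now use (A.2) and $w_m'Rw_m\le2b_0U_m$. □

LEMMA A.4. *Let $Q_*=a_*-5-2\log b_0$. Whp $Q_{\hat m_1}\ge Q_*-o(1)$. For each $\varepsilon>0$ there is $c_0>0$ such that whp either (2.3) holds or $m=\hat m_1$ satisfies (A.9).*

PROOF. Let $k=\lceil b_0m_*\rceil$. If $M>k$, Lemma A.2 gives $n\hat\lambda_M\sim M$, and (A.3) gives $Q_M\ge8\ell\ge Q_*$.

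Suppose that $M\le k$. Let $\epsilon_n\to0$ slowly enough. By Lemma A.1 and $\bar N\ge2p\bar\Phi$, we have $N_T\{t((1+\epsilon_n)i/p)\}\ge i$ for all $n\le i\le k$. By (A.4), the $i$th largest $T_j^2$ is then at least $t((i-1)/p)^2-o(1)$. Hence
$$U_k\ge n\,t(n/p)^2+p\int_{n/p}^{k/p}t(u)^2du-o(k)\ge ka_k-2n-o(k)=k(a_k-o(1)).$$
Here $a_k=a_*-2\log b_0+o(1)\sim2L$. Lemma A.2 gives $k/(n\hat\lambda_k)\ge1-(2+o(1))/L$. By (A.3), $Q_k\ge a_k-5-o(1)$, which proves the first claim.

Now let $m=\hat m_1$. If $m<M$, then $U_m\ge9\ell m\ge3ma_m$, and (A.3) gives $U_m\ge L\max(m,n)$. These imply (A.9).

If $m\ge M$, put $x=m/n$ and $y=m/m_*$. Since $U_m/m\ge Q_m\to\infty$, definition (2.2) gives $U_m/m=1+Q_m\hat\lambda_m/x-o(1)$. By Lemma A.2,
$$\hat\lambda_m/x\ge1-o(1/L)+(1-o(1))(2x^{-1/2}+x^{-1}).$$
Using the first claim and $Q_*\sim2L$, we obtain
$$\frac{U_m}m-a_m\ge a_*-a_m-4-2\log b_0+(1-o(1))\Big(\frac4{\sqrt y}+\frac{2L}x\Big)-o(1).\tag{A.10}$$
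By (A.4), $a_*-a_m$ is at least $2\log y$ for $y\le1$ and at least $\log y$ for $y\ge1$. It equals $2\log y+o(1)$ on compact subsets of $(0,\infty)$.

Suppose that (2.3) fails, and take a large constant $K$. For $1/K\le y\le K$, the right side of (A.10) is $2h(y)-2\log b_0+o(1)\ge\varepsilon$. For $y>K$ it is at least 1. For $y<1/K$ it is at least $y^{-1/2}+L/x$. As $L/x=1/(Ly)$, it is at least $c_0(1+y^{-1/2}+L/x)$ in all three ranges. Multiplying by $m$ gives (A.9). □

PROOF OF THEOREM 1. By Lemmas A.3 and A.4, whp either (2.3) holds or $\Psi_{\hat m_1}\ge c\sqrt L$. In the second case $W_{\hat m_1}\le\bar\Phi(c\sqrt L-2\eta)$, which proves (i).

In (ii), Cauchy–Schwarz gives $\Psi_m\le\frac12(\alpha'\Sigma^{-1}\alpha)^{1/2}=o(\sqrt L)$ for all $m$. So (2.3) holds whp, and (A.3) gives $U_m\ge cnL^3$ at $m=\hat m_1$. Since $2p\bar\Phi(\sqrt L)/m_*\to\infty$, Lemma A.1 shows that $|Z_j|\ge\sqrt L-1$ on $A_m$. Also $\|\theta\|^2=o(nL)$, so
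$$E\sum_{|\theta_j|\ge1}|\theta_jZ_j|\le2\|\theta\|^2=o(nL),\qquad E\sum_{|\theta_j|<1}\theta_j^21\{|\xi_j|\ge\sqrt L-2\}=o(n).$$
Applying Cauchy–Schwarz to the second group gives $|w_m'\theta|=o_P(nL)+o_P(\sqrt{nU_m})$. As $w_m'Rw_m\ge cU_m$, we conclude that $\Psi_m\xrightarrow{P}0$. □

For independent features we need one more lemma. Define
$$\psi_j=\theta_jZ_j\tanh(\theta_jZ_j)\ge0,\qquad H_m=\sum_{j\in A_m}\psi_j,\qquad H(t)=\sum_j\psi_j1\{|Z_j|\ge t\}.$$
Note that $EH(t)=B(t)$.

LEMMA A.5. *If $R=I$, then uniformly in $m$,*
$$\Psi_m=(1+O(\eta))\,H_m/\sqrt{nU_m}+O_P(\eta).$$

PROOF. Condition on $X$ and all $|Z_j|$. This fixes the ranking. The variables $\theta_jZ_j$ remain independent, with means $\psi_j$ and variances $(\theta_jZ_j)^2/\cosh^2(\theta_jZ_j)\le1$. The Hájek–Rényi inequality and $\sum_{m\le p}1/m=O(\ell)$ give
$$\max_mm^{-1/2}\Big|\sum_{j\in A_m}(\theta_jZ_j-\psi_j)/\hat\sigma_j^2\Big|=O_P(\sqrt\ell).$$
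By Lemma A.1 and $2\bar\Phi(1)>0.31$, whp $N_T(1)\ge0.3p$. Hence $U_m/m\ge U_p/p\ge0.3$, and the claim follows. □

PROOF OF THEOREM 2. (a) *The case $\liminf\Lambda>1$.* Let $k$ attain the maximum defining $\Lambda$. The noise on the $k$ strongest features has norm $O_P(\sqrt k)$, whereas $\|\theta\|_{(k)}^2\ge2Lk$. By (A.3) and Lemma A.2, $Q_k\ge(1-o_P(1))2L\Lambda$. So whp $U_m/m\ge(2+c)L$ at $m=\hat m_1$. If (2.3) holds, then $a_m\le2L+2$ and (A.9) follows. Otherwise (A.9) follows from Lemma A.4. In both cases Lemma A.3 shows that the error tends to zero.

By passing to subsequences, we may now assume $\Lambda\le2$. Then $\theta_j^2\le CnL$, so $\psi_j\le CnL$ unless $|\xi_j|>\sqrt n$. The contribution of these exceptional events to $\sum_jE\psi_j^2$ is $o(1)$. Thus $\operatorname{var}H(t)\le CnL\,B(t)+o(1)$, and for any nonrandom sequence $t$,
$$H(t)=B(t)+o_P\{B(t)+nL^{3/2}\}.\tag{A.11}$$

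(b) *The case $\Delta\to\infty$.* Let $m=\hat m_1$. By Lemmas A.3 and A.4, it suffices to consider $m_*/2\le m\le2m_*$ and $U_m\le m(a_m+1)$. By (A.4), the $m$th largest $T_j^2$ is then below $t_*^2+5$. Hence $H_m\ge H(t')$, where $t'=(t_*^2+6)^{1/2}$. By (A.5), $B(t')\ge cB(t_*)$. Since $U_m\le CnL^3$, (A.11) and Lemma A.5 give $\Psi_m\ge c\Delta$ whp. This proves (i).

For (ii), a subsequence argument lets us assume that $\Lambda\le1-\varepsilon$ and that $\Delta$ is bounded. The latter means $B(t_*)=O(nL^{3/2})$.

(c) *Small values of $m$ are not selected.* Let $J=\{j:\theta_j^2>(2-\varepsilon)L\}$. The bound on $\Lambda$ gives $(1-\varepsilon/2)|J|\le(1-\varepsilon)(|J|^{1/2}+\sqrt n)^2$. Therefore $|J|=O(n)$ and $\|\xi_J\|=O_P(\sqrt n)$.

For $j\notin J$, the hazard rate of $|Z_j|$ at $t\ge t_*$ is at least $t-|\theta_j|\ge ct$. Put $v=2L+L^{1/8}$. Since $\bar N(t_*)=O(m_*)$ by (A.5),
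$$\sum_{j\notin J}E(Z_j^2-v)_+\le C\bar N(t_*)\exp(-cL^{1/8})=o(n).$$
If a set of $m$ features has $k$ members in $J$, its sum of $Z_j^2$ is therefore at most
$$2L(1-\varepsilon)(\sqrt k+\sqrt n)^2+(m-k)v+O_P(n\sqrt L),$$
uniformly over all sets. With $z=(2\sqrt{mn}+n)/m$, this is whp at most $mv\{1+(1-\varepsilon/2)z\}$. For $m\le nL^{3/2}$ we have $z\ge L^{-3/4}$, and Lemma A.2 yields
$$Q_m\le(1+O(\eta))\,v\,\frac{1+(1-\varepsilon/2)z}{1+(1-o(1))z}\le2L-cL^{1/4}.$$
As $Q_*=2L-O(\log L)$, Lemma A.4 shows that $\hat m_1>nL^{3/2}$ whp.

(d) *Location of the maximizer.* By (A.5), $B(t(m/p))\le B(t_*)\max(1,m/m_*)$. So (A.6) gives, uniformly in $m\ge nL^{3/2}$,
$$U_m-ma_m\le O(nL^{3/2})+o(m)=o(m+L\sqrt{mn}).\tag{A.12}$$
Thus, for every fixed $c_0$, whp (A.9) fails at $\hat m_1$. Lemma A.4 with $b_0=1$ implies $\hat m_1/m_*\xrightarrow{P}1$.

(e) *The error.* Let $m=\hat m_1$. By (A.3), Lemma A.4 and (A.12), $U_m=(2+o_P(1))nL^3$. Write $s_u=t(um_*/p)$. For fixed $u>0$, (A.5) and Lemma A.1 give $N_T(s_u)=(u+o_P(1))m_*$. Distinct fixed values of $u$ give thresholds at least $c/\sqrt L$ apart, which is much larger than $\omega$. For fixed $0<\delta<1$, (A.7) therefore shows that whp
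$$H(s_{1-\delta})\le H_m\le H(s_{1+\delta}).$$
By (A.5), $B(s_{1-\delta})\ge(1-\delta)B(t_*)$ and $B(s_{1+\delta})\le(1+\delta)B(t_*)$. Using (A.11) and letting $\delta\to0$, we get $H_m=B(t_*)+o_P(nL^{3/2})$. Lemma A.5 gives $\Psi_m=\Delta+o_P(1)$. □

PROOF OF COROLLARIES 1 AND 2. We have $\|\theta\|^2=n\alpha'D^{-1}\alpha/4$. Hence $\Lambda\le\alpha'D^{-1}\alpha/(8L)$, with asymptotic equality when $\alpha$ has $o(n)$ nonzero entries. Also $B(t_*)\le B(0)=\|\theta\|^2$, so $\Delta\to0$ when $\alpha'D^{-1}\alpha=O(L)$. Corollary 1 follows from Theorem 2.

Under Condition 2, $t_*^2\sim2(1-\gamma)\log p$, and the normal tail formula gives
$$\log\Delta/\log p\to1-\gamma-\beta-(\sqrt{1-\gamma}-\sqrt r)_+^2.$$
This limit has the sign of $r-\rho_F$. If $r<\rho_F$, then also $\limsup\Lambda\le r/(1-\gamma)<1$. Theorem 2 gives Corollary 2. □

PROOF OF THEOREM 3. Here $\lambda_m=1$. The derivative of $(m,U)\mapsto U^2/(m+U)$ in the direction $(1,u)$ is
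$$U\{2um+(u-1)U\}/(m+U)^2,$$
which is positive for $u\ge1$. Adding a feature with $T_j^2\ge1$ thus increases the criterion. Whp both $\tilde m$ and $U_{\tilde m}$ are therefore at least $N_T(1)\ge0.3p$.

Since $H_{\tilde m}\le H(0)=O_P(\|\theta\|^2)$, Lemma A.5 gives $\Psi_{\tilde m}=O_P(\|\theta\|^2/\sqrt{np})+o_P(1)$. Finally, $\|\theta\|^2/\sqrt{np}=\frac14\sqrt{n/p}\,\alpha'D^{-1}\alpha$, which under Condition 2 equals $p^{(1-\gamma)/2-\beta+o(1)}\to0$. □

PROOF OF THEOREM 4. For a standard Gaussian $\nu\times p$ matrix $G$, a standard Gaussian vector $g$ and a bounded set $S\subset\mathbb R^p$, Theorem 1.1 of Liaw et al. (2017) states that
$$E\sup_{v\in S}\big|\|Gv\|-\sqrt\nu\|v\|\big|\le C\,E\sup_{v\in S}|g'v|.$$
Take $S$ to be the image of the unit $\ell_1$ ball under $R^{1/2}$. The right side is $O(\sqrt\ell)$, so uniformly in $v$,
$$\|Xv\|/\sqrt\nu=(v'Rv)^{1/2}+O_P(\eta)\|v\|_1.$$
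A unit vector supported on $A_m$ has $\|v\|_1\le\sqrt m\le\sqrt{\lambda_m/\kappa}$. As $\eta/\sqrt\kappa\to0$, the first assertion follows.

Put $\Gamma_m=\|\theta_{A_m}\|/\sqrt{n\lambda_m}$. We have $\|\tau\|_{(m)}^2\le3m\ell=o(n\lambda_m)$. Using (A.3), we find that both $\{U_m/(n\lambda_m)\}^{1/2}$ and $Q_m^{1/2}$ equal $(1+o_P(1))\Gamma_m+o_P(1)$, uniformly in $m$. By the assumption on $\alpha$, whp $\Gamma_1$ is bounded away from zero. Hence $\Gamma_{\hat m_1}\ge(1-o_P(1))\max_m\Gamma_m$. Now (A.2) and $w_m'Rw_m\le\lambda_m\|w_m\|^2$ give $\Psi_{\hat m_1}\ge(1-o_P(1))\max_m\Gamma_m$, and (2.1) completes the proof. □

PROOF OF THEOREM 5. Form $\tilde\tau_j$ by clipping $\xi_j$ at $\pm\sqrt\nu$ and dividing by $\max(\hat\sigma_j,1/2)$. The vector $\tilde\tau$ is a 5-Lipschitz function of $(\xi,X)$ and equals $\tau$ whp. Also $E\|\tau-\tilde\tau\|^2\le Cpe^{-cn}$. Gaussian concentration therefore gives, whp,
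$$\max_m\big|\|\tau\|_{(m)}-u_m\big|\le C\sqrt\ell.\tag{A.13}$$
Let $V=\max_k(\sqrt{U_k}-u_k)$, which is at least $-u_1\ge-C\sqrt\ell$. By (A.2),
$$\Psi_{\hat m_2}\ge(1-O(\eta))V/\sqrt n-O(\eta).\tag{A.14}$$

(i) Let $m$ maximize $\Psi_m$, and let $t$ be the $m$th largest $|T_j|$. If $\Psi_m<2$, the claim follows from (A.14). Otherwise Lemma A.5 and $|\theta_j|\le|Z_j|+\sqrt{3\ell}$ give, whp,
$$2\sqrt n\le\sqrt n\,\Psi_m\le2H_m/\sqrt{U_m}\le C\big(\sqrt{U_m}+\sqrt{m\ell}\big).\tag{A.15}$$
If $t>\bar t$, then $U_m\ge9m\ell$ and $V\ge0.4\sqrt{U_m}-C\sqrt\ell$, so (A.14) and (A.15) suffice. Assume now that $t\le\bar t$.

We couple $T$ with a smaller null vector. Let $F_s$ be the distribution function of $|N(s,1)|$. Put $\xi_j^\circ=F_0^{-1}F_{\theta_j}(|Z_j|)$ and $\tau_j^\circ=\xi_j^\circ/\hat\sigma_j$. The vector $\tau^\circ$ has the law of $(|\tau_j|)$, so it also satisfies (A.13).

The function $f(s)=F_s^{-1}F_0(\xi_j^\circ)$ runs from $\xi_j^\circ$ to $|Z_j|$ on $[0,|\theta_j|]$, and implicit differentiation gives $f'(s)=\tanh(sf(s))$. In particular, $\xi_j^\circ\le|Z_j|$. If $\xi_j^\circ\ge|Z_j|/2$, integration and the concavity of $\tanh$ give $|Z_j|-\xi_j^\circ\ge\frac14|\theta_j|\tanh|\theta_jZ_j|$. In all cases, therefore,
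$$Z_j^2-(\xi_j^\circ)^2\ge\tfrac14\min(Z_j^2,\psi_j).\tag{A.16}$$

Let $b=(t^2-1)_+$ and $k=N_T(\sqrt b)$. For $j\in A_m$,
$$T_j^2-b\ge\max\{\min(1,T_j^2),\,T_j^2/(9\ell)\}\ge c\psi_j/\ell,$$
because $\psi_j\le\min(\theta_j^2Z_j^2,|\theta_jZ_j|)\le C\{\ell\min(1,T_j^2)+T_j^2\}$. Apply (A.1) to $T$ and $\tau^\circ$ at the threshold $\sqrt b$, and discard the nonnegative differences with $j\notin A_m$. By (A.16),
$$U_k-\|\tau^\circ\|_{(k)}^2\ge\sum_{j\in A_m}\min\{T_j^2-b,\;T_j^2-(\tau_j^\circ)^2\}\ge cH_m/\ell.$$

By (A.5) and Lemma A.1, $k\le C(m+n^{3/5})$. By (A.15), either $U_m\ge cn$ or $m\ge cn/\ell\ge n^{3/5}$. In both cases $U_k\le U_m+kt^2\le CU_m$. Hence
$$V\ge\frac{cH_m}{\ell\sqrt{U_m}}-C\sqrt\ell,$$
and (A.14) and (A.15) prove (i).

(ii) The case $\alpha=0$ is trivial. If $\alpha$ has $s\ge1$ nonzero entries, then
$$V\ge\sqrt{U_s}-u_s\ge(1-O(\eta))\|\theta\|-C\sqrt{s\ell}.$$
By (A.14), $\Psi_{\hat m_2}\ge(1-o(1))\|\theta\|/\sqrt n-o(1)$ whp. The Bayes error is $\bar\Phi(\|\theta\|/\sqrt n)$.

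(iii) Take $q=\min(4r,1-\gamma)$ and $m=N_T(\sqrt{2q\ell})$. Put
$$e_0=1-q,\qquad e_1=1-\beta-(\sqrt q-\sqrt r)_+^2.$$
We claim that $2e_1>e_0+\gamma$. If $4r<1-\gamma$, this says $r>\beta-(1-\gamma)/2$, which follows from $r>\rho^*$. If $4r\ge1-\gamma$, it says $r>\rho_F$, which holds because either $\rho_F=\rho^*$ or $\rho_F<(1-\gamma)/4$. As $e_0\ge\gamma$, we also have $e_1>\gamma$.

By (A.7) and binomial concentration, $A_m$ contains $p^{e_1+o_P(1)}$ signal features and $p^{e_0+o_P(1)}$ noise features. So $H_m=p^{e_1+o_P(1)}$ and $U_m=p^{\max(e_0,e_1)+o_P(1)}$. Lemma A.5 shows that whp $\Psi_m$ exceeds a positive power of $p$, and (i) applies. □
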